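# Instance-Optimal Inference for Average Precision SVM: Linear Decision Trees on Distinct, Randomly Ordered Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an average precision SVM (AP-SVM) requires repeated loss-augmented inference, and the fastest methods for this task leave part of the sample scores unsorted. We determine how far this idea can be taken. For every set of $n$ scores with no ties inside a class, we prove a time lower bound of $\Omega(n+E+U)$, on average over the input order, for error-free algorithms that branch on linear tests. Here $E$ is the entropy of the interleaving in the most violated ranking, and $U$ is an explicit cost of excluding rankings that are almost as violated. The bound holds even if the algorithm is designed for that set of scores, tests arbitrarily many scores at once, and returns only the hinge loss. A single deterministic algorithm attains it on all such inputs. We also show that $U=O(n+Q\log Q)$, where $Q$ counts the positive samples ranked at precision above one half, and that the term $Q\log Q$ is unavoidable in the worst case even for algebraic computation trees. In that model, inference with $P$ positive samples takes $\Omega(P\log P)$ worst-case time even when there is only one negative sample.

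## 1 Introduction

Retrieval systems are commonly judged by the average precision (AP) of the rankings they produce. The AP-SVM of Yue *et al.* [12] learns such a system by minimizing a structured hinge loss. Every training iteration calls loss-augmented inference, which finds the most violated ranking of the $P$ positive and $N$ negative samples. The original procedure sorts both classes and then spends $O(PN)$ time interleaving them.

Mohapatra, Jawahar and Kumar [7] accelerated exact inference in two ways. They proved that the objective of the $j$-th negative sample is unimodal over its first $j$ positions, where binary search therefore applies. They also observed that consecutive negative samples in the ranking need not be ordered among themselves. Their selective ranking method exploits this for the last run of negatives, and they suggested doing so for all runs. Mohapatra *et al.* [8] later gave a quicksort-like algorithm with running time $O(N\log P+P\log P+P\log N)$, along with an $\Omega(N\log P)$ lower bound for comparison-based algorithms.

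That lower bound does not tell us how far the methods of [7] can be improved. It concerns the worst case, whereas selective ranking is designed for easy inputs. It concerns algorithms that return a ranking, whereas training needs only a loss and a feature vector. It also does not explain why all these methods sort the positive samples. We address these points with three results.

Our first result is a lower bound for every individual set of scores without ties inside a class, presented in random order. It applies to all error-free linear decision trees that compute the hinge loss. One of its terms is an entropy, as in multiple selection [5]. The other is a cost of verification, which can be of order $P\log P$ when the entropy is zero.

Our second result is a deterministic algorithm that meets this bound up to a constant factor on each such set. It keeps the recursion of [8] on the negatives and sorts the positives only on demand. It is therefore instance-optimal in the random-order sense of Afshani *et al.* [1]. Both results also hold for the NDCG loss.

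Our third result shows that the range of unimodality found in [7] marks a change in complexity. The cost of verification is linear, apart from a term due to positives that lie beyond this range. We prove that this term is necessary in the worst case, even if scores may be multiplied and divided.

The main difficulty lies in the first result. The per-instance lower bounds of [1] assume that each test involves a constant number of inputs, but inference for AP compares long sums of scores. Face counting, as used by Yao and Rivest [11] and in [3, 6], handles such sums, but gives worst-case bounds. We show that a face of the region reached by a decision tree encodes the approximate order of the given scores, at a resolution that varies along the ranking.

## 2 The AP-SVM Framework

We recall the parts of [7, 8, 12] that we need. Throughout, $P,N\ge1$, $n=P+N$, logarithms are binary, and $(l,u]$ denotes $\{l+1,\dots,u\}$.

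**Input and Output.** The input is the vector $\mathbf x\in\mathbb R^n$ of sample scores under the current parameters $\mathbf w$. The labels are known. The *pattern* of a ranking $\mathbf R$ is the sequence $r_1\le\dots\le r_N$, where $r_j$ is the number of positives above the $j$-th negative. Thus $r_j+1$ is the interleaving rank of [7]. We set $r_0=0$ and $r_{N+1}=P$. The *positive runs* are the non-empty intervals $(r_i,r_{i+1}]$. The *negative runs* are the maximal sets of indices $j\in(0,N]$ with equal $r_j$.

**Loss-Augmented Inference.** Let $x_k^+$ and $x_j^-$ be the scores of the $k$-th positive and the $j$-th negative in $\mathbf R$. For the loss $\Delta$, joint feature vector $\Psi$ and ground truth $\mathbf R^*$ of [7], the violation of $\mathbf R$ is $\Delta(\mathbf R^*,\mathbf R)+\mathbf w^\top\Psi(\mathbf X,\mathbf R)-\mathbf w^\top\Psi(\mathbf X,\mathbf R^*)$. Multiplied by $PN/2$, it equals

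$$V_{\mathbf R}(\mathbf x)=\sum_{j=1}^N\sum_{k=r_j+1}^P\big(m(k,j)-x_k^++x_j^-\big),\qquad m(k,j)=\frac{Nk}{2(j+k)(j+k-1)}. \tag{1}$$

The scaled hinge loss is $V(\mathbf x)=\max_{\mathbf R}V_{\mathbf R}(\mathbf x)$. A pattern is *optimal* if some maximizing ranking has that pattern. We use two properties of $m$.

- **(C1)** $m(k,j)$ is non-increasing in $j$.
- **(C2)** $m(\cdot,j)$ is unimodal with a known mode, and $M_j(c)=\sum_{k\le c}m(k,j)$ can be evaluated in constant time after $O(n)$ preprocessing.

For AP, $m(\cdot,j)$ is non-decreasing up to $k=j$ and strictly decreasing from there on, and $M_j$ is obtained from a table of harmonic numbers. For NDCG with a convex decreasing discount $d$, equation (1) holds with $m(k,j)$ proportional to $d(j+k-1)-d(j+k)$, which also has both properties.

**Structure of the Solution.** An *instance* consists of the positive scores $a_1\ge\dots\ge a_P$ and the negative scores $b_1\ge\dots\ge b_N$, without their input order. It is *tie-free* if these inequalities are strict. For a *cut* $c\in\{0,\dots,P\}$, define

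$$A(c)=\sum_{k\le c}a_k,\qquad f_j(c)=A(c)-cb_j-M_j(c),\qquad \sigma_j(c)=\max f_j-f_j(c).$$

The following facts are standard [8, 12] and need only (C1).

- **(F1)** For $j<j'$, the function $f_{j'}-f_j$ is non-decreasing, since its increments are $b_j-b_{j'}+m(k,j)-m(k,j')$. On a tie-free instance it is strictly increasing, so no maximizer of $f_j$ exceeds a maximizer of $f_{j'}$.
- **(F2)** In a most violated ranking, no sample has a lower score than a sample of its class in a later run. Otherwise, exchanging the two would increase (1).
- **(F3)** A pattern is optimal if and only if each $r_j$ maximizes $f_j$. Indeed, with both classes sorted, (1) equals $\sum_jf_j(r_j)$ plus a constant, and by (F1) the smallest maximizers form a pattern.

**Models of Computation.** A *linear decision tree* branches three ways on the sign of an affine function of $\mathbf x$. It *computes* $V$ if each leaf carries an affine function that equals $V$ on all inputs reaching that leaf. A tree that returns a most violated ranking is a special case, so the model includes the exact procedures of [7, 8, 12]. An *algebraic computation tree* performs $+,-,\times,\div$ and sign tests at unit cost. Running times count arithmetic operations and comparisons. Every algorithm must read all $n$ scores, because $V\to\infty$ when a negative score tends to $\infty$ or a positive score tends to $-\infty$.

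## 3 Optimal Inference for AP-SVM

We first state the lower bound, then give an algorithm that attains it, and finally relate it to unimodality.

### 3.1 A Lower Bound for Each Instance

Fix a tie-free instance and any optimal pattern. Its entropy is

$$E=\sum_{\text{positive runs }B}|B|\log\frac P{|B|}+\sum_{\text{negative runs }B}|B|\log\frac N{|B|}.$$

To define the cost of verification, consider the *halving tree*. Its root is $(0,P]$, and every node $(l,u]$ of size at least two is split at $\lfloor(l+u)/2\rfloor$. Nodes at depth $t$ have size $\lfloor P/2^t\rfloor$ or $\lceil P/2^t\rceil$. A cut $c$ is *interior* to $J=(l,u]$ if $l<c<u$. Without sorting the scores in $J$, we can bound $A(c)$ from above by

$$\bar A_J(c)=\min\{A(l)+(c-l)a_{l+1},\;A(u)-(u-c)a_u\}.$$

Suppose that $J$ is contained in the run $(r_i,r_{i+1}]$, and let $e\in\{i,i+1\}\cap(0,N]$ index a negative adjacent to this run. We call $J$ *unresolved for $e$* if it has an interior cut $c$, called a *witness*, such that

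$$\sigma_e(c)\le\bar A_J(c)-A(c). \tag{2}$$

In words, the upper bound does not show that moving this negative to position $c$ is worse. Let $U$ be the total size of the nodes that are unresolved for some $e$.

**Proposition 1.** *Assume (C1), and fix a tie-free instance with an optimal pattern. Suppose that a linear decision tree computes $V$ and makes $D$ tests on average when each class of this instance is presented in uniformly random order. Then*

$$E+U\le 8D+90n.$$

The proof is given in Appendix A. Together with the cost of reading the input, this gives a time lower bound of $\Omega(n+E+U)$. The tree may depend on the instance, and its tests may involve all $n$ scores. By averaging, the bound also covers randomized trees that never err.

### 3.2 Selective Ranking of Both Classes

We maintain an ordered list of *cells*, which are nodes of the halving tree that partition $(0,P]$. Initially the root is the only cell. A cell $(l,u]$ stores its samples in arbitrary order, together with $A(l)$, $A(u)$, $a_{l+1}$ and $a_u$. Linear-time selection [4] splits a cell $J$ into its children in $O(|J|)$ time.

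Algorithm 1 maximizes $f_j$ by best-first search, in the spirit of [10]. Algorithm 2 is the recursion of [8], started with all negatives, $lo=0$ and $hi=P$. Splits persist from one call to the next.

---
**Algorithm 1** *Search that sorts the positive samples on demand.*

**input** An index $j$, the score $b_j$, and cell endpoints $lo<hi$.

1. Let $best$ maximize $f_j$ over the cell endpoints in $[lo,hi]$.
2. Build a max-heap of the cells $J\subseteq(lo,hi]$ with $|J|\ge2$. The key of $J$ is the maximum of $\bar A_J(c)-cb_j-M_j(c)$ over its interior cuts.
3. **while** the heap contains a key larger than $f_j(best)$: remove and split the top cell, update $best$ using the new endpoint, and insert the children of size at least two.

**output** $best$.

---
**Algorithm 2** *Loss-augmented inference.*

**input** An unsorted group of negatives with known consecutive ranks, and cell endpoints $lo\le hi$.

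1. If the group is empty or $lo=hi$, assign the cut $lo$ to all its members and return.
2. Partition the group around its median, whose rank is $j$.
3. Assign to the median the cut $\hat r_j$ returned by Algorithm 1.
4. Recurse on the higher scores with $lo,\hat r_j$ and on the lower scores with $\hat r_j,hi$.

---

All assigned cuts are cell endpoints. We thus obtain a ranking by listing each cell and each unpartitioned group in arbitrary order.

**Proposition 2.** *Assume (C1) and (C2). Algorithm 2 finds a most violated ranking on every input. On a tie-free instance, it runs in $O(n+E+U)$ time for every input order, where $E$ and $U$ refer to any optimal pattern.*

The proof is given in Appendix B. By Proposition 1, no linear decision tree improves on this time by more than a constant factor on any tie-free instance in random order.

Note that $U\le P\lceil\log P\rceil$. When $N\ge P\log P$, the complexity is therefore $\Theta(n+E)$, and the positives may as well be sorted as in [8]. Sorting on demand matters for smaller $N$, for example when the dataset grows with a fixed class ratio.

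### 3.3 The Limit of Unimodality

The $k$-th positive sample, when ranked below $i$ negatives, has precision $k/(k+i)$. This exceeds one half exactly when $k>i$, which is where the unimodality guarantee of [7] for the $i$-th negative ends. Let $Q$ be the number of such positives in the pattern.

**Proposition 3.** *For the AP loss, the following hold.*

*(a) On every tie-free instance, $U=O(P+Q\log Q)$. Hence Algorithm 2 takes $O(n+E+Q\log Q)$ time.*

*(b) Fix a pattern, and suppose that $N\ge P$ or $r_N=P$. Every algebraic computation tree that computes $V$ takes $\Omega(n+E+Q\log Q)$ steps on some tie-free input for which this pattern is optimal.*

The proof is given in Appendix C.

The pattern $r_1=\dots=r_N=P$ is the best case for the selective ranking of [7]. It has $E=0$ and $Q=P$, so its worst-case cost is $\Theta(N+P\log P)$, even for $N=1$. For $N\ge P$, the pattern $r_j=\lceil jP/N\rceil$ has $E\ge N\log(P/2)$. The worst-case algebraic complexity of the hinge loss on tie-free inputs is therefore $\Theta(n\log(2P))$ for all $P$ and $N$.

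## 4 An Example

The following instances all have the same answer, yet their complexity ranges from linear time to that of sorting the positives.

**Instance.** Let $P^{-2}\le\varepsilon\le1/2$. For the AP loss, take $0=b_1>\dots>b_N$ and $a_k=(1+\varepsilon)N/(2k+2)$, that is, $a_k=(1+\varepsilon)m(k,1)$. Every $f_j$ is strictly increasing. Thus the only optimal pattern places all positives first, and $V=E=0$.

**Result.** We have $n+E+U=\Theta(N+P\log(1/\varepsilon))$. To see this, measure scores in units of $N$. Then $\sigma_1(c)=\frac\varepsilon2\sum_{k=c+1}^P\frac1{k+1}$.

For the lower bound, consecutive positive scores differ by at least $1/(4P^2)$. At the midpoint $c$ of a node $J$ of size $h\ge4$, this gives

$$\bar A_J(c)-A(c)\ge\binom{\lfloor h/2\rfloor}{2}\frac1{4P^2}\ge\frac{h^2}{100P^2}.$$

Also, $\sigma_1(c)\le\varepsilon/2$ for $c\ge P/2$. Hence all nodes $(l,u]$ with $l\ge P/2$ and $h\ge8\sqrt\varepsilon P$ are unresolved. They cover $\Omega(P)$ ranks at each of $\frac12\log(1/\varepsilon)-O(1)$ depths.

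For the upper bound, $\bar A_J(c)-A(c)\le h(a_{l+1}-a_u)\le h^2/(l+1)^2$, while $\sigma_1(c)\ge\varepsilon(P-u)/(4P)$. An unresolved node therefore satisfies $\min\{l,P-u\}\le(4Ph^2/\varepsilon)^{1/3}$. The depths with $h\le\sqrt\varepsilon P$ contribute a geometric series with sum $O(P)$. Each of the other $O(\log(1/\varepsilon))$ depths contributes at most $P$.

For constant $\varepsilon$ and $N=\Theta(P)$, Algorithm 2 thus takes linear time, while the methods of [7, 8, 12] spend $\Omega(n\log n)$ on sorting. For $\varepsilon=P^{-2}$, no linear decision tree can avoid that cost.

## 5 Discussion

We characterized the cost of exact loss-augmented inference with linear tests on every tie-free instance in random order. Beyond identifying the runs, an algorithm must partly sort positives whose relative order has no effect on its answer.

Our lower bounds do not cover approximate inference, algorithms that may err, or operations on the bits of the scores. Proposition 1 also assumes that the order is not known from an earlier training iteration. It would be interesting to find the corresponding bound for a sequence of slowly changing parameter vectors. We have not evaluated Algorithm 2 experimentally.

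## References

[1] P. Afshani, J. Barbay, and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 2017. arXiv:1505.00184.

[2] M. Ben-Or. Lower bounds for algebraic computation trees. In *STOC*, 1983.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 2001.

[4] M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 1973.

[5] D. Dobkin and J. I. Munro. Optimal time minimal space selection algorithms. *Journal of the ACM*, 1981.

[6] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 2015.

[7] P. Mohapatra, C. V. Jawahar, and M. P. Kumar. Efficient optimization for average precision SVM. In *NIPS*, 2014.

[8] P. Mohapatra, M. Rolínek, C. V. Jawahar, V. Kolmogorov, and M. P. Kumar. Efficient optimization for rank-based loss functions. In *CVPR*, 2018. arXiv:1604.08269.

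[9] R. Rado. An inequality. *Journal of the London Mathematical Society*, 1952.

[10] B. Shubert. A sequential method seeking the global maximum of a function. *SIAM Journal on Numerical Analysis*, 1972.

[11] A. C. Yao and R. L. Rivest. On the polyhedral decision problem. *SIAM Journal on Computing*, 1980.

[12] Y. Yue, T. Finley, F. Radlinski, and T. Joachims. A support vector method for optimizing average precision. In *SIGIR*, 2007.

## Appendix A

We prove Proposition 1 through four lemmas. The instance and its pattern are fixed, and $\mathbf x$ is a uniformly random ordering of the instance. Let $\mathbf R_{\mathbf x}$ be the ranking with the fixed pattern that lists each class in descending order of $\mathbf x$.

For a set $\Gamma$ of cuts, let $W(\Gamma)$ be the total size of the nodes that have an interior cut in $\Gamma$. We will use the following estimate, familiar from [1, 5]. For $1\le s\le p$,

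$$\sum_{t\ge0}\min\{s,\,4p/2^t\}\le s\big(\log(p/s)+5\big). \tag{3}$$

Indeed, at most $\log(p/s)+3$ terms equal $s$, and the others sum to at most $2s$. Moreover, for positive integers $s_i$ with sum $p$, the bounds $s_i!\le s_i^{s_i}$ and $p!\ge(p/4)^p$ give

$$\frac{\prod_is_i!}{p!}\le2^{\,2p-\sum_is_i\log(p/s_i)}. \tag{4}$$

**Lemma 1.** *If $\Gamma$ divides $(0,P]$ into parts of sizes $s_i$, then $W(\Gamma)\le\sum_is_i\log(P/s_i)+5P$.*

*Proof.* At depth $t$, a part meets at most two nodes with an interior cut in $\Gamma$. Each has size at most $2P/2^t$. Apply (3) to every part. $\square$

**Lemma 2.** *Let $Z$ be the set of inputs that reach a given leaf, and let $\bar Z$ be its closure. For every ranking $\mathbf R$, the function $V-V_{\mathbf R}$ is affine and non-negative on $\bar Z$. If it vanishes at a point of $Z$, it vanishes on all of $\bar Z$. Moreover, the leaf reached by $\mathbf x$ determines which samples belong to each run of $\mathbf R_{\mathbf x}$.*

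*Proof.* The function $V$ is affine on $Z$, and hence on $\bar Z$ by continuity. The set $Z$ is an intersection of hyperplanes and open half-spaces, so it is open in its affine hull. A non-negative affine function that has a zero in such a set is identically zero on it.

If two orderings $\mathbf x,\mathbf x'$ reach the same leaf, it follows that $\mathbf R_{\mathbf x}$ is also most violated at $\mathbf x'$. By (F2) and the absence of ties, its runs contain the same samples as those of $\mathbf R_{\mathbf x'}$. $\square$

Call a node *dense* if it lies within a positive run and contains nine nodes of equal depth that are unresolved for the same $e$. For each minimal dense node $I$, fix nine such nodes, listed in order. Fix witnesses $c^-<c<c^+$ in the first, fifth and ninth of them. Let $\Gamma$ be the set of the middle witnesses $c$. These choices do not depend on the input order. Minimal dense nodes are disjoint, so their sizes sum to at most $P$.

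**Lemma 3.** $U\le W(\Gamma)+64P$.

*Proof.* Every dense node has an interior cut in $\Gamma$, so dense nodes have total size at most $W(\Gamma)$.

Among the non-dense nodes that lie within a run, consider the maximal ones. They are disjoint and contain all remaining unresolved nodes. Such a node $L$ contains at most 16 unresolved nodes at each depth. Those that are $t$ levels below $L$ have size at most $2|L|/2^t$. Their total size is thus at most $64|L|$. $\square$

Consider a cut $c\in\Gamma$, with its node $I$, its index $e$ and its run $(r_i,r_{i+1}]$. Let $B$ be the set of samples in this run. In $\mathbf R_{\mathbf x}$, these samples and the $e$-th negative $\nu$ occupy consecutive positions. For $S\subseteq B$, let $\mathbf R(S)$ be obtained by rearranging those positions in the order $S$, $\nu$, $B\setminus S$. Let $T$ consist of the $c-r_i$ highest-scoring samples of $B$, and put $\mathbf R_c=\mathbf R(T)$ and $\sigma^c=\sigma_e(c)$. Then $V(\mathbf x)-V_{\mathbf R_c}(\mathbf x)=\sigma^c$.

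The next lemma shows that any score vector for which $\mathbf R_c$ is comparably close to optimal almost reveals $T$.

**Lemma 4.** *Suppose that $\mathbf v\in\mathbb R^n$ satisfies $V(\mathbf v)-V_{\mathbf R_c}(\mathbf v)\le2\sigma^c$. Let $\hat T$ consist of $|T|$ samples of $B$ with the largest coordinates in $\mathbf v$. Then $|T\triangle\hat T|\le2|I|$.*

*Proof.* Write $\sigma=\sigma^c$ and $G=A+\sigma_e$, so that $G(k)=kb_e+M_e(k)+\max f_e$. For $p\in B$, put $z_p=v_p-v_\nu+b_e$, and write $z(S)=\sum_{p\in S}z_p$. By (1),

$$V_{\mathbf R(S)}(\mathbf v)=z(S)-G(r_i+|S|)+\kappa,$$

where $\kappa$ does not depend on $S$. By assumption, this quantity exceeds its value at $S=T$ by at most $2\sigma$.

Let $Y$ consist of the $c-c^-$ samples of $T$ with the smallest $z$. Let $Y'$ consist of the $c^+-c$ samples of $B\setminus T$ with the largest $z$. Taking $S=T\setminus Y$ and $S=T\cup Y'$, and using $G(c)=A(c)+\sigma$, we obtain

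$$z(Y)\ge A(c)-G(c^-)-\sigma,\qquad z(Y')\le G(c^+)-A(c)+\sigma. \tag{5}$$

Let $J=(l,u]$ be the fifth node, and put $h=u-l$, $\alpha=a_{l+1}$ and $\beta=a_u$. There are no ties, so $\alpha>\beta$. Let $u^-\le l$ be the right endpoint of the first node and $l^+\ge u$ the left endpoint of the ninth. Condition (2) and the monotonicity of the $a_k$ give

$$G(c^-)\le A(u^-)-(u^--c^-)a_{u^-}\le A(l)-(l-c^-)\alpha,$$

$$G(c^+)\le A(l^+)+(c^+-l^+)a_{l^++1}\le A(u)+(c^+-u)\beta.$$

Inside $J$ we have $A(c)-A(l)\ge(c-l)\beta$ and $A(u)-A(c)\le(u-c)\alpha$. With (2), these imply

$$\sigma\le\min\{c-l,u-c\}(\alpha-\beta)\le h(\alpha-\beta)/2.$$

Substituting in (5),

$$\frac{z(Y)}{|Y|}\ge\alpha-\frac{c-l+h/2}{c-c^-}(\alpha-\beta),\qquad \frac{z(Y')}{|Y'|}\le\beta+\frac{u-c+h/2}{c^+-c}(\alpha-\beta).$$

Three nodes of size at least $\max\{2,h-1\}\ge2h/3$ separate $J$ from the first node, and three more separate it from the ninth. Hence both denominators on the right exceed $2h$, while the two numerators sum to $2h$. The mean of $z$ on $Y$ is therefore strictly larger than its mean on $Y'$.

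Choose $\theta$ strictly between the two means, and let $T_\theta=\{p\in B:z_p>\theta\}$. By the choice of $Y$ and $Y'$, we have $T\setminus T_\theta\subseteq Y$ and $T_\theta\setminus T\subseteq Y'$. Thus $|T\triangle T_\theta|\le c^+-c^-\le|I|$. Finally, $\hat T$ and $T_\theta$ are nested, so $|\hat T\triangle T_\theta|=\big||T|-|T_\theta|\big|\le|I|$. $\square$

*Proof of Proposition 1.* By Kraft's inequality, the leaf reached by $\mathbf x$ has Shannon entropy at most $D\log3$. By Lemma 2 and (4), each leaf has probability at most $2^{2n-E}$. Hence

$$E\le2D+2n. \tag{6}$$

It remains to bound $W(\Gamma)$. Charge the size of each node counted in $W(\Gamma)$ to one of its interior cuts in $\Gamma$. This gives weights $\omega_c\ge0$ with sum $W(\Gamma)$, such that $W(\Gamma')\ge\sum_{c\in\Gamma'}\omega_c$ for every $\Gamma'\subseteq\Gamma$.

*Choosing a face.* For every leaf, fix in advance one point in each non-empty face of the polyhedron $\bar Z$. A leaf at depth $t$ has at most $2^t$ such faces, since each is obtained by making some of the $t$ constraints tight. Given $\mathbf x$, consider on the closure of its leaf the function

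$$F(\mathbf v)=\sum_{c\in\Gamma:\ \sigma^c>0}\omega_c\,\frac{V(\mathbf v)-V_{\mathbf R_c}(\mathbf v)}{\sigma^c}.$$

It is affine and non-negative, so its minimizers form a non-empty face. Let $\mathbf v$ be the point fixed in that face. Then $F(\mathbf v)\le F(\mathbf x)\le W(\Gamma)$.

Let $\Gamma'$ be the set of cuts at which $\mathbf v$ satisfies the hypothesis of Lemma 4. By Lemma 2, it contains all cuts with $\sigma^c=0$. Each cut outside $\Gamma'$ contributes at least $2\omega_c$ to $F(\mathbf v)$. Therefore $W(\Gamma')\ge W(\Gamma)/2$.

Consider the random message formed by the leaf, the face and $\Gamma'$. Its entropy is at most $D\log3+D+P$.

*Decoding the message.* The message determines the runs and $\mathbf v$. It thus determines an estimated order of the positives: first by run, then by descending $\mathbf v$, and then by input position.

The cuts in $\Gamma'$ divide both the true and the estimated order into parts. For a positive sample $p$, let $\delta_p$ be the difference between its two part indices. Then $|\delta_p|$ counts the cuts in $\Gamma'$ that $p$ lies above in one order and below in the other. Summing Lemma 4 over $\Gamma'$ gives $\sum_p|\delta_p|\le2P$.

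There are at most $2^P\binom{3P}{P}\le2^{4P}$ such integer vectors. So the message leaves at most $2^{4P}$ possibilities for the true assignment of positives to parts. By (4) and Lemma 1, each assignment has probability at most $2^{7P-W(\Gamma')}$. Every value of the message consequently has probability at most $2^{11P-W(\Gamma)/2}$.

Comparing this with the upper bound on the entropy,

$$W(\Gamma)/2-11P\le D\log6+P.$$

Hence $W(\Gamma)\le6D+24P$, and Lemma 3 gives $U\le6D+88P$. Adding (6) completes the proof. $\square$

## Appendix B

We prove Proposition 2. We write $\hat r_j$ for the cuts found by the algorithm and $r_j$ for the optimal pattern that defines $E$ and $U$.

**Lemma 5.** *Each $\hat r_j$ maximizes $f_j$. Every cell split during the search for $j$ has key at least $\max f_j$.*

*Proof.* We show inductively that $[lo,hi]$ contains a global maximizer for every member of the group.

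Each cut in $[lo,hi]$ is either a cell endpoint, with value at most $f_j(best)$, or interior to a cell, with value at most its key. Hence Algorithm 1 returns a global maximizer. For the same reason, a top key that exceeds $f_j(best)$ is at least $\max f_j$.

Suppose that some $j'<j$ in the group has a maximizer $c>\hat r_j$. By (F1),

$$f_{j'}(c)-f_{j'}(\hat r_j)\le f_j(c)-f_j(\hat r_j)\le0,$$

so $\hat r_j$ also maximizes $f_{j'}$. The case $j'>j$ is symmetric. $\square$

**Lemma 6.** *On a tie-free instance, the split cells have total size $L\le E+U+5P$.*

*Proof.* By Lemma 1, the nodes that are not contained in a run have total size at most $E+5P$. It suffices to show that a split cell $J\subseteq(r_i,r_{i+1}]$ is unresolved.

By Lemma 5, there are an index $j$ and an interior cut $c$ with $\sigma_j(c)\le\bar A_J(c)-A(c)$. If $j\le i$, then (F1) and $c>r_i$ give

$$\sigma_i(c)=f_i(r_i)-f_i(c)\le f_j(r_i)-f_j(c)\le\sigma_j(c).$$

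If $j\ge i+1$, then (F1) and $c<r_{i+1}$ give $\sigma_{i+1}(c)\le\sigma_j(c)$ in the same way. In both cases, (2) holds. $\square$

*Proof of Proposition 2.* Correctness follows from Lemma 5 and (F3). Splitting cells costs $O(L)$. Two other costs remain.

*Partitioning the negatives.* The groups at recursion depth $t$ are disjoint intervals of size at most $N/2^t$. Suppose that a group $\{j,\dots,j'\}$ meets a negative run but avoids its first two and last two indices. Then $j-2$ and $j'+2$ belong to the run, and (F1) gives

$$r_{j-2}\le\hat r_{j-1}=lo\le hi=\hat r_{j'+1}\le r_{j'+2}=r_{j-2}.$$

Such a group is not partitioned. Each run therefore meets at most four partitioned groups per depth. By (3), the total cost is $O(N+E)$.

*Keys and heaps.* A key can be computed in $O(\log|J|)$ time. A binary search finds where the minimum defining $\bar A_J$ switches. On each side, we maximize a linear function minus $M_j$. By (C2), this function is concave up to the mode, where binary search applies, and convex after it, where it suffices to check endpoints.

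Calls at the same recursion depth have disjoint ranges $(lo,hi]$, so each node is scanned $O(\log n)$ times. Heaps are built in linear time, and each split causes at most three further heap operations. Let $K_t$ be the number of split nodes at depth $t$, and let $h_t=P/2^t$, which exceeds one if $K_t>0$. The cost of keys and heaps is

$$O\Big(\log^2n+\log n\sum_tK_t\log(2h_t)\Big).$$

The depths $t<\frac12\log n$ contain $O(\sqrt n)$ nodes and contribute $O(n)$. For larger $t$, the split nodes cover at least $K_th_t/2$ ranks, and all their ancestors are also split. Hence $L\ge tK_th_t/2$, which gives $K_t\log n\le4L/h_t$. These depths contribute $O(L)$, because $\sum_{t:h_t>1}\log(2h_t)/h_t=O(1)$. Lemma 6 completes the proof. $\square$

## Appendix C

We prove Proposition 3. Let $q_i$ be the number of ranks $k\in(r_i,r_{i+1}]$ with $k>i$, so that $Q=\sum_iq_i$.

*Proof of Proposition 3(a).* Fix a run $B=(r_i,r_{i+1}]$ and an adjacent index $e$. For $k\le e$, the function $m(k,e)$ is non-decreasing, so $g_k=a_k-b_e-m(k,e)$ is strictly decreasing. This is the observation behind unimodality in [7].

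Let $J=(l,u]$ with $u\le e$ be unresolved for $e$, with witness $c$. Then

$$\max f_e\le\bar A_J(c)-cb_e-M_e(c)\le\min\{f_e(l)+(c-l)g_{l+1},\;f_e(u)-(u-c)g_u\}.$$

This forces $g_{l+1}\ge0\ge g_u$, which holds for at most one node per depth. Likewise, at most one node per depth has $e$ as an interior cut. Within $B$, these two kinds of nodes have total size $O(|B|)$.

Every other node unresolved for $e$ lies in the last $q_i$ ranks of $B$. Such nodes occur at $O(\log(q_i+1))$ depths and cover at most $q_i$ ranks per depth. Summing over the runs gives $U=O(P+Q\log Q)$. $\square$

For part (b), we use two published results.

- **Ben-Or [2].** An algebraic computation tree that decides a subset of $\mathbb R^d$ with $K$ connected components has depth $\Omega(\log K)-O(d)$.
- **Rado [9].** Suppose that $\mathbf z$ and $\mathbf y$ have equal sums and that, for every $t$, any $t$ entries of $\mathbf z$ sum to at least the $t$ smallest entries of $\mathbf y$. Then $\mathbf z$ is a convex combination of permutations of $\mathbf y$.

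*Proof of Proposition 3(b).* Let $D$ be the largest number of steps on tie-free inputs for which the pattern is optimal. All scores must be read, so $D=\Omega(n)$. Put $\Lambda=N+5$, and note that $0<m(k,j)\le N/2$.

*The entropy term.* Take any ranking with the given pattern. Let the score of its $j$-th negative vary within distance one of $-j\Lambda$. Let the positive scores in its run $(r_i,r_{i+1}]$ vary within distance one of $-(i+\frac12)\Lambda$. The increments of $f_j$ are then positive for $k\le r_j$ and negative afterwards, so the ranking is most violated on this open set.

On this set, $V$ is an affine function whose coefficients identify the run of every sample. Some leaf of depth at most $D$ receives a subset of positive measure, so the rational function it outputs is identically this affine function. Different assignments of samples to runs thus need different leaves. By (4), $3^D\ge2^{E-2n}$.

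*The sorting term.* Put $b_j=-j\Lambda$, using this also as notation for $j=N+1$. For $k\in(r_i,r_{i+1}]$ and $e=i+1$, put

$$a_k=\begin{cases}b_e+m(k,e)&\text{if }k\ge e,\\ b_e+m(e,e)+(e-k)/e&\text{if }k<e.\end{cases}$$

This instance is tie-free. The increment $a_k-b_j-m(k,j)$ is negative for $j\le i$ and non-negative for $j\ge e$. The pattern is therefore optimal. Let $\mathbf R$ be the sorted ranking with this pattern, and let $V_0$ be the value of $V$.

Now treat the scores of the last $q_i$ samples of each run as variables $\mathbf z_i$, with original values $\mathbf y_i$, and keep all other scores fixed. Our assumption gives $q_N=0$, so each run that contains variables is followed by a negative sample. Let $\mathcal K\subseteq\mathbb R^Q$ be the set on which $V=V_0$ and each $\mathbf z_i$ has the same sum and the same Euclidean norm as $\mathbf y_i$.

The value $V_{\mathbf R}$ depends on $\mathbf z_i$ only through its sum, so $\mathbf R$ is most violated throughout $\mathcal K$. Move any $t$ variable samples of run $i$ to just below the negative $i+1$. By (1), this increases $V_{\mathbf R}$ by the sum of the $t$ smallest entries of $\mathbf y_i$, minus the sum of the moved scores. This increase cannot be positive.

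By Rado's theorem, $\mathbf z_i$ is a convex combination of permutations of $\mathbf y_i$. Since their norms agree, strict convexity shows that $\mathbf z_i$ is itself such a permutation. Conversely, all choices of permutations lie in $\mathcal K$. Thus $\mathcal K$ consists of exactly $\prod_iq_i!$ points, and the tree stops within $D$ steps on each of them.

We can therefore decide $\mathcal K$ in $D+O(n)$ steps: check the sums and norms, run the tree, reject if it exceeds $D$ steps, and compare its output with $V_0$. Ben-Or's theorem gives $\sum_iq_i\log q_i=O(D+n)$.

Finally, Gibbs' inequality, with sums over the indices with $q_i>0$, gives

$$Q\log Q-\sum_iq_i\log q_i=\sum_iq_i\log\frac Q{q_i}\le\sum_iq_i\log\frac P{r_{i+1}-r_i}\le E.$$

Combining the bounds on $n$, $E$ and $\sum_iq_i\log q_i$ yields $D=\Omega(n+E+Q\log Q)$. $\square$
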